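\documentclass[sigconf,nonacm,balance=false]{acmart}
\usepackage{enumitem,algorithm,algpseudocode,tabularx,booktabs,amsmath,amsthm}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Exm}[Thm]{Example}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\ser{\mathsf{Ser}}
\def\cli{\mathsf{Cli}}
\def\Enc{\mathsf{Enc}}
\def\Lap{\mathsf{Lap}_{\Z}}
\renewcommand{\epsilon}{\varepsilon}
\setlist{nosep}
\allowdisplaybreaks

\begin{document}

\title{The Price of Zero Knowledge: Information-Theoretic Validation of One-Message Clients in Private Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Private aggregation systems validate their clients with zero-knowledge (ZK) proofs, even when the guarantee they finally promise is only differential privacy (DP). Sun and He asked whether proofs with bounded leakage can be asymptotically cheaper. We show that they can be in the information-theoretic setting where each of $n$ clients sends one message to each of two semi-honest servers, and either server may collude with the verifier and any clients.

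Suppose that a malicious client can shift an accepted sum of bits by at most $\Gamma$, except with probability $2^{-\kappa}$. For $1\le\Gamma\le\sqrt n/160$ and $\kappa\ge\log_2 n$, we prove that the optimal server communication under statistical ZK is $\Theta(\kappa n/\Gamma)$. The lower bound allows client proofs of any length and any number of rounds between the servers. Under $\epsilon$-DP with $\epsilon\le1$, ordinary additive shares can be validated with $O(\kappa n/\Gamma^2)$ bits once $\Gamma$ exceeds a constant times $\kappa/\epsilon$. This is optimal for perfectly hiding shares up to a factor $O(\kappa)$. For constant $\epsilon$, polylogarithmic $\kappa$ and the largest $\Gamma$, DP needs polylogarithmic communication while ZK needs $\Omega(\sqrt n)$.
\end{abstract}

\maketitle
\pagestyle{plain}

\section{Introduction}

In private aggregation, clients secret-share their data among a few servers, which reveal a total to an analyst. Since no server sees an input, one client could replace its bit by an enormous number. Systems such as Prio~\cite{prio}, and protocols for verifiable differential privacy~\cite{BC23,vddp}, therefore require every client to prove in zero knowledge (ZK) that its input is valid. In Prio, checking these proofs costs the servers a few field elements of communication per client, while the total itself fits in one.

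The final output of such a system is commonly protected by differential privacy (DP)~\cite{DR14}, which tolerates bounded leakage. In their framework of Verifiable Distributed Differential Privacy (VDDP), Sun and He~\cite{vddp} observed that the client proofs therefore need not be ZK. Their example biases the randomness of a ZK proof, so it leaks without saving anything. They asked whether leakage can reduce computation or communication asymptotically while preserving privacy against collusion.

A cheap DP protocol alone does not settle this question. One must also show that \emph{every} ZK protocol for the same task is expensive. The usual communication lower bounds ignore the privacy of the transcript, so they apply equally to both kinds of protocol.

We prove a lower bound that uses zero knowledge, and we show that it is tight. Our setting is the information-theoretic one of Prio: clients send one message, there is no setup or random oracle, and two servers follow the protocol. As in VDDP, a server may collude with the verifier and with any clients. We count the bits sent by the servers, as a function of the number of clients $n$, the soundness error $2^{-\kappa}$, and the \emph{slack} $\Gamma$ by which a malicious client may shift an accepted sum. For $\kappa\ge\log_2n$, $1\le\Gamma\le\sqrt n/160$ and $\epsilon\le 1$, our results for sums of bits are the following.

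\begin{itemize}[leftmargin=*]
\item Every statistically ZK protocol costs $\Omega(\kappa n/\Gamma)$, whatever the encoding, proof length, or number of server rounds. In particular, exact validation costs $\Omega(\kappa)$ bits per client even in a batch, so Prio's server communication is optimal up to a constant. \textbf{(Section~\ref{sec:zk-lower})}
\item A new perfectly ZK protocol with polynomial-time parties costs $O(\kappa n/\Gamma)$. \textbf{(Section~\ref{sec:zk-upper})}
\item When $\Gamma$ exceeds a constant times $\kappa/\epsilon$, an $\epsilon$-DP protocol on perfectly hiding shares costs $O(\kappa n/\Gamma^2)$. Any protocol on such shares costs $\Omega(n/\Gamma^2)$. \textbf{(Section~\ref{sec:dp})}
\item In that range, DP validation thus beats every ZK protocol by a factor $\Omega(\Gamma)$, and the gap can be exponential. We also obtain a gap of $O(\log(nN))$ against $\Omega(\kappa n)$ when each client holds a sufficiently large database of $N$ records, privacy is per record, and the shares themselves may leak. \textbf{(Section~\ref{sec:compare})}
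\end{itemize}

\subsection{Related Work}

Table~\ref{tab:comparison} lists the closest protocols. \textbf{Prio}~\cite{prio} validates secret-shared inputs with unconditional security. Boneh et al.~\cite{bbcgi} generalize its proofs to fully linear proof systems and study their length. \textbf{Whisper}~\cite{whisper} checks a batch of proofs with server communication independent of the batch size, using a random oracle to keep clients non-interactive. Our lower bound shows that no such batching is possible in the information-theoretic model.

\begin{table}[!htbp]
\caption{Server communication for summing $n$ bits from one-message clients. \emph{H}: each server's share alone hides the input. The parameter ranges for our bounds are given in the theorems.}
\label{tab:comparison}
\centering\footnotesize
\begin{tabular}{@{}lllll@{}}
\toprule
 & Privacy & H & Slack & Cost\\
\midrule
Prio~\cite{prio} & ZK & yes & $1$ & $O(\kappa n)$\\
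Whisper~\cite{whisper} & ZK, random oracle & yes & $1$ & $\mathrm{poly}(\kappa)$\\
After Talwar~\cite{talwar} & $(\epsilon,\delta)$-DP & no & $O(\frac1\epsilon\log\frac2\delta)$ & $O(\log(n\Gamma))$\\
\textbf{Thms.~\ref{thm:zk-lower}, \ref{thm:zk-upper}} & ZK & yes & $\Gamma$ & $\Theta(\kappa n/\Gamma)$\\
\textbf{Thm.~\ref{thm:dp-upper}} & $\epsilon$-DP & yes & $\Gamma$ & $O(\kappa n/\Gamma^2)$\\
\textbf{Thm.~\ref{thm:dp-lower}} & any & yes & $\Gamma$ & $\Omega(n/\Gamma^2)$\\
\bottomrule
\end{tabular}
\end{table}

The closest work in spirit is that of \textbf{Talwar}~\cite{talwar}, who introduced differentially private relaxations of secret sharing and zero knowledge, and validated norms approximately by noisy random projections. PINE~\cite{pine} also has a variant with such a relaxed guarantee. Our DP protocols use Talwar's ideas, together with random-sign sketches~\cite{ams} taken across clients. To our knowledge, no earlier work proves that ZK validation cannot match DP validation.

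Our lower bounds use the direct-sum method of information complexity~\cite{cswy,bjks}. The bound $n/\Gamma^2$ is known for approximating $\ell_\infty$ distance~\cite{sakssun,bjks}, and Theorem~\ref{thm:dp-lower} adapts the proof of Bar-Yossef et al.~\cite{bjks} to arbitrary client encodings. The stronger bound $\kappa n/\Gamma$ needs a different argument. It joins conditionally independent samples along a path, a device familiar from entropy proofs about graph homomorphisms~\cite{kr}.

Two other lines of work compare leaky and leak-free primitives. Weak non-interactive ZK can be amplified under cryptographic assumptions~\cite{gjs,bg}, at a polynomial overhead that leaves our question open. For memory access patterns, Chan et al.~\cite{ccms} show that DP can be cheaper than full obliviousness.

\section{Preliminaries}

Table~\ref{tab:notation} collects the notation. Entropy and mutual information are measured in nats. Two distributions are \emph{$\eta$-close} if their total variation distance is at most $\eta$. We use the standard inequalities
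\begin{equation}\label{eq:hellinger}
\mathrm{TV}(p,p')^2\le\|\sqrt p-\sqrt{p'}\|_2^2\le\mathrm{KL}(p\,\|\,p').
\end{equation}

\begin{table}[!htbp]
\caption{Notation}\label{tab:notation}
\footnotesize
\begin{tabularx}{\linewidth}{@{}lX@{}}
\toprule
Notation & Definition\\
\midrule
$[n]$ & $\{0,\dots,n-1\}$\\
$x_j\in\{0,\dots,N\}$ & the count held by client $\cli_j$; $N=1$ unless stated\\
$a_j,b_j$ & the messages (shares) from $\cli_j$ to $\ser_0$ and $\ser_1$\\
$C$ & the number of bits sent by the servers\\
$\Gamma$, $2^{-\kappa}$ & the slack and the soundness error\\
$\mathrm{lift}(z)$, $|z|$ & for $z\in\Z_q$ with $q$ odd, its representative in $(-q/2,q/2)$ and the absolute value of that representative\\
\bottomrule
\end{tabularx}
\end{table}

\begin{Def}[Differential Privacy~\cite{DR14}]
A randomized function $\mathcal M$ of an integer is $(\epsilon,\delta)$-DP if
$\Pr[\mathcal M(x)\in S]\le e^\epsilon\Pr[\mathcal M(x')\in S]+\delta$
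for every set $S$ whenever $|x-x'|\le1$. If $\delta=0$, it is $\epsilon$-DP.
\end{Def}

The discrete Laplace distribution $\Lap(h)$ gives $z\in\Z$ probability proportional to $e^{-|z|/h}$. Adding $\nu\sim\Lap(h)$ is $\frac1h$-DP. Moreover, $\E|\nu|\le h$ and $\Pr[|\nu|>z]\le2e^{-z/h}$. Privacy parameters add under composition and are preserved by post-processing~\cite{DR14}.

\section{Privacy and Security Definitions}\label{sec:def}

\subsection{Client-Server-Verifier Setup}

A \emph{summation protocol} has $n\ge4$ clients, two servers and a verifier. It runs in three steps.
\begin{enumerate}[leftmargin=*]
\item Each $\cli_j$ independently samples $(a_j,b_j)$ from a finitely supported distribution $\Enc_j(x_j)$. It sends $a_j$ to $\ser_0$ and $b_j$ to $\ser_1$. These messages include any proof and may have any length.
\item Public coins are drawn. The servers, who also have private coins, exchange messages for any number of rounds.
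\item From the public coins and the transcript of step~2, the verifier computes a real output $y$, or rejects by setting $y=\bot$.
\end{enumerate}
The \emph{cost} $C$ is the maximum number of bits sent in step~2. We assume no linearity and no separate validation phase. A protocol may reject, drop or clip a malformed input.

\subsection{Security Guarantees}

\begin{Def}[Robustness]\label{def:robust}
A summation protocol is \emph{$(\Gamma,s)$-robust} if the following hold when the servers follow it.
\begin{itemize}[leftmargin=*]
\item \textbf{(Completeness)} If all clients are honest, then for all inputs, with probability at least $2/3$, we have $y\ne\bot$ and $|y-\sum_jx_j|\le\Gamma$.
\item \textbf{(Soundness)} For every nonempty set $M$ of clients, all fixed messages from them, and all inputs of the other clients,
\[
\Pr\Big[y\ne\bot\text{ and }\big|y-\textstyle\sum_{j\notin M}x_j\big|>|M|\,\Gamma\Big]\le s.
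\]
\end{itemize}
\end{Def}

Exact validation of bits corresponds to $\Gamma=1$. The weak completeness requirement strengthens our lower bounds, which also use only $|M|=1$. On honest inputs, our protocols reject with probability at most $2^{-\kappa}$, and their only error is DP noise of scale $O(1/\epsilon)$.

\subsection{Privacy Guarantees}

A \emph{coalition} consists of the verifier, one server and any set of clients. Its view comprises the public coins and its members' inputs, coins and received messages in an honest execution.

\begin{Def}[Privacy of a Summation Protocol]\label{def:privacy}
A protocol
\begin{itemize}[leftmargin=*]
\item is \emph{$\eta$-ZK} if every coalition's views are $\eta$-close on any two input vectors that agree on its clients and have the same sum;
\item is \emph{$(\epsilon,\delta)$-DP} if every coalition's view is $(\epsilon,\delta)$-DP in the input of each client outside it, for all values of the other inputs;
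\item has \emph{$(\epsilon,\delta)$-private shares} if each of $a_j$ and $b_j$, taken alone, is $(\epsilon,\delta)$-DP in $x_j$. The shares are \emph{hiding} if $\epsilon=\delta=0$.
\end{itemize}
\end{Def}

This notion of ZK even allows the exact sum to leak. It therefore covers every protocol whose views can be statistically simulated from a noisy sum. An $(\epsilon,\delta)$-DP protocol always has $(\epsilon,\delta)$-private shares.

\begin{Exm}[Exact validation]\label{exm:prio}
The following standard check is in the style of Prio. Fix a prime $p\in[2^{\kappa+1},2^{\kappa+2}]$, where $\kappa\ge\log_2n$. A client additively shares $x$, a uniform $m\in\Z_p$, and $c=m(x-1)$. For a public uniform $r$, the servers open $d=rx+m$. They then open $d(x-1)-c$ and check that it is zero. This value equals $rx(x-1)+m(x-1)-c$, so an input $x\notin\{0,1\}$ passes with probability $1/p$. For an honest client, $d$ is uniform and independent of either server's shares. Opening the total gives a $0$-ZK, $(1,2^{-\kappa})$-robust protocol of cost $O(\kappa n)$.
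\end{Exm}

\section{Zero-Knowledge Validation}

\subsection{Lower Bound}\label{sec:zk-lower}

\begin{Thm}\label{thm:zk-lower}
Let $1\le\Gamma\le\sqrt n/160$ and $\eta\le1/(120\Gamma)$. Every $\eta$-ZK, $(\Gamma,2^{-\kappa})$-robust summation protocol for bits has cost
\[
C\ \ge\ \frac{(\kappa-14)\,n}{96\,\Gamma}-2\log_2(n+1).
\]
In particular, no such protocol has perfect soundness.
\end{Thm}

\begin{proof}[Proof sketch of Theorem~\ref{thm:zk-lower}]
The malicious client samples an honest encoding $(a_1,b_0)$ of $1$. Keeping $a_1$, it resamples the other share to obtain an encoding $(a_1,b_1)$ of $0$. Keeping $b_1$, it obtains an encoding $(a_2,b_1)$ of $1$, and so on. It submits the two ends $(a_k,b_0)$ of this path, where $k\approx2\Gamma$. For additive shares, this pair encodes $k$.

To analyze the attack, we take the same walk \emph{conditioned on one accepting transcript}. Zero knowledge says that a share and the transcript together have nearly the same law for both inputs. The conditioned walk is therefore nearly stationary, and every pair on it looks like part of an honest execution.

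Each conditioned step diverges from the corresponding unconditioned step by the information that the transcript carries about the new share. For some client, this information is $O((C+\log n)/n)$. The divergences add along the path, and the transcript probabilities telescope to those of $(a_k,b_0)$. The attack thus succeeds with probability $\exp(-O(1+k(C+\log n)/n))$. Appendix~\ref{app:lower} gives the complete proof.
\end{proof}

The attack amounts to one fixed pair of messages. The theorem therefore also holds when soundness is required only against non-uniform efficient clients.

\subsection{A Matching Protocol}\label{sec:zk-upper}

The protocol checks a whole bucket of clients with one linear sketch. An honest client places the sign $2x-1$ at a secret random position of an array. The servers use test vectors under which this position is equally likely to receive $+1$ or $-1$, so the sign is perfectly hidden. An integer array with total $\Gamma$ has squared norm at least $\Gamma$. We therefore expect its sketch to have size about $\sqrt\Gamma$, which stands out among $\Theta(\Gamma)$ honest clients.

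One difficulty remains. An array proportional to the distribution of the secret position is invisible to every such test. We choose this distribution so that the invisible arrays have total $0$ modulo $q$.

\subsubsection*{Encoding}
Let $q=2^L-1$ be the least number of this form that is at least $16n\Gamma$, and let $D=4\lceil\Gamma\rceil$. Arrays $v\in\Z_q^{[L]\times[D]}$ have $L$ \emph{levels} of $D$ positions, and $\sigma(v)$ denotes the sum of the entries. Let $\pi$ be the distribution that gives each position of level $\ell$ probability $2^\ell/(qD)$. Let $V$ be the group of $R$-tuples of arrays with equal totals, and write $\sigma$ for their common total. The number $R$ of repetitions is fixed below.

\subsubsection*{Test vectors}
Choose a uniform parity. For each $\ell\le L-2$ of that parity, choose uniformly $D/2$ disjoint \emph{triples}, each consisting of one position of level $\ell+1$ and two positions of level $\ell$. For each triple, draw an independent uniform $\xi\in\{-1,0,1\}$. Assign $\xi$ to its upper position and $-\xi$ to its two lower positions. Assign $0$ to all remaining positions.

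\subsubsection*{Threshold test}
Suppose the servers hold $Y_0,Y_1\in\Z_q$ and want to know whether $Y=Y_0+Y_1$ is small. Cut $\Z_q$ into $\lceil q/W\rceil$ arcs of at most $W$ consecutive elements. The public coins give a uniform $\theta\in\Z_q$ and a uniform bit for each arc. The servers send the bits of the arcs containing $\theta+Y_0$ and $\theta-Y_1$, respectively. The test raises a \emph{flag} if these bits differ.

Each bucket is tested $R=\lceil8p_0^{-2}(\kappa+1+\log_2n)\rceil$ times with fresh coins, where $p_0=1/1920$. A bucket \emph{fails} if it raises at least $p_0R/2$ flags.

\begin{algorithm}[!htbp]
\caption{Zero-knowledge validation with slack $\Gamma$}\label{alg:zk}
\begin{algorithmic}[1]
\Require $W=\lfloor\sqrt{\Gamma/192}\rfloor$; $\lceil n/m\rceil$ buckets of at most $m=\lfloor(W/8000)^2\rfloor$ clients
\For{each $\cli_j$}
\State For each $i\in[R]$, let $v_j^i$ equal $2x_j-1$ at a fresh position drawn from $\pi$, and $0$ elsewhere
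\State Send a uniform $a_j\in V$ and $b_j=(v_j^i)_{i\in[R]}-a_j$
\EndFor
\State The servers replace any message outside $V$ by $0$
\For{each bucket and each $i\in[R]$}
\State Draw independent public test vectors $r_j^i$
\State Run the threshold test on $Y=\sum_{j\in\text{bucket}}\langle r_j^i,v_j^i\rangle$
\EndFor
\State The servers send their shares of $z=\sum_j\sigma(v_j^0)$ \label{line:open}
\State \Return $\bot$ if a bucket fails, and $(n+\mathrm{lift}(z))/2$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{Thm}\label{thm:zk-upper}
Let $1\le\Gamma\le n$ and $\kappa\ge\log_2n$. There is a $0$-ZK, $(\Gamma,2^{-\kappa})$-robust summation protocol for bits with cost $O(\kappa n/\Gamma)$. Each client sends $O(\kappa\Gamma\log^2n)$ bits, and all parties run in expected polynomial time. For an absolute constant $c$, if $0<\epsilon\le1$ and $\Gamma\ge c\kappa/\epsilon$, the protocol can additionally be made $\epsilon$-DP.
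\end{Thm}

\begin{proof}[Proof sketch of Theorem~\ref{thm:zk-upper}]
For bounded $\Gamma$, use Example~\ref{exm:prio}. Otherwise use Algorithm~\ref{alg:zk}. The upper position of a triple has the same mass under $\pi$ as the two lower positions together, which gives zero knowledge. An array with a small sketch is close in $\ell_1$ to one that equals $2^\ell c_0$ throughout level $\ell$, for some $c_0$. Such an array has total $Dc_0(2^L-1)=0$. See Appendix~\ref{app:upper}.
\end{proof}

\section{Differentially Private Validation}\label{sec:dp}

\subsection{Hiding Shares}

In Algorithm~\ref{alg:zk}, a cheater can spread a total of $\Gamma$ over $\Gamma$ positions and reduce its sketch to $\sqrt\Gamma$. Under DP, the servers can sketch the inputs themselves and add noise. The cheater's sketch then has size $\Gamma$, so a bucket can hold $\Theta(\Gamma^2)$ clients. Clients send ordinary additive shares and no proof.

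\begin{algorithm}[!htbp]
\caption{Differentially private validation with slack $\Gamma$}\label{alg:dp}
\begin{algorithmic}[1]
\Require $q,R$ as in Section~\ref{sec:zk-upper}; $W=\lfloor\Gamma/4\rfloor$; $\lceil n/m\rceil$ buckets of at most $m=\lfloor(W/16000)^2\rfloor$ clients
\State Each $\cli_j$ sends a uniform $a_j\in\Z_q$ and $b_j=x_j-a_j$
\For{each bucket, $R$ times}
\State Draw independent public uniform $\xi_j\in\{-1,0,1\}$
\State Each server adds fresh $\Lap(2R/\epsilon)$ noise to its share of $\sum_{j\in\text{bucket}}\xi_jx_j$
\State Run the threshold test on the noisy shares
\EndFor
\State Each server sends its share of $\sum_jx_j$ plus $\Lap(2/\epsilon)$ noise, modulo $q$; let $z$ be the sum of the two messages
\State \Return $\bot$ if a bucket fails, and $\mathrm{lift}(z)$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{Thm}\label{thm:dp-upper}
There is an absolute constant $c$ such that, for $0<\epsilon\le1$, $\kappa\ge\log_2n$ and $c\kappa/\epsilon\le\Gamma\le\sqrt n$, Algorithm~\ref{alg:dp} is an $\epsilon$-DP, $(\Gamma,2^{-\kappa})$-robust summation protocol for bits. It has hiding shares of $O(\log n)$ bits and cost $O(\kappa n/\Gamma^2)$.
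\end{Thm}

The proof is in Appendix~\ref{app:upper}.

\subsection{Leaky Shares}

If the shares themselves may leak, each server can validate them alone. The next proposition is a scalar form of Talwar's idea~\cite{talwar}. As in VDDP, a client holds a local database of $N$ records, and privacy protects one record.

\begin{Prop}\label{prop:leaky}
Let $\epsilon>0$, $0<\delta<1$ and $B=\lceil\frac2\epsilon\ln\frac2\delta\rceil$. For inputs in $\{0,\dots,N\}$, there is an $(\epsilon,\delta)$-DP, $(N+4B,0)$-robust summation protocol of cost $O(\log(n(N+B)))$. Each client sends $O(\log(N+B))$ bits.
\end{Prop}

\begin{proof}
All noise is drawn from $\Lap(2/\epsilon)$ conditioned on $[-B,B]$. An endpoint has mass at most $e^{-\epsilon B/2}\le\delta/2$, so adding such noise is $(\epsilon/2,\delta/2)$-DP. Client $j$ sends the integers $a_j=x_j+\nu_j$ and $b_j=-\nu_j$. The servers clip their shares to $[-B,N+B]$ and $[-B,B]$, respectively. Each $\ser_i$ sends its total plus noise $\nu'_i$, and the verifier adds the two messages.

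An honest client contributes exactly $x_j$. A malicious client contributes at most $N+2B$ in absolute value, and the servers' noise contributes at most $2B$. This proves robustness. The view of a coalition that contains $\ser_0$ and excludes $\cli_j$ is a post-processing of $(x_j+\nu_j,\,x_j+\nu'_1)$. For $\ser_1$, it is a post-processing of $(\nu_j,\,x_j+\nu'_0)$. Both pairs are $(\epsilon,\delta)$-DP.
\end{proof}

\subsection{Limits of Leakage}

\begin{Thm}\label{thm:dp-lower}
Let $\Gamma\ge1$, $\epsilon\ge0$ and $\delta\le e^{-6\epsilon\Gamma}/(36\Gamma)$. Every $(\Gamma,1/3)$-robust summation protocol for bits with $(\epsilon,\delta)$-private shares has cost
\[
C\ \ge\ \frac{n\,e^{-6\epsilon\Gamma}}{30000\,\Gamma^2}-2\log_2(n+1).
\]
For hiding shares and $\Gamma\le\sqrt n$, we have $C=\Omega(n/\Gamma^2)$.
\end{Thm}

\begin{proof}[Proof sketch of Theorem~\ref{thm:dp-lower}]
The attack is the one from Theorem~\ref{thm:zk-lower}. Without zero knowledge, the conditioned walk need not be stationary. We instead add Hellinger distances along the path, which loses a factor $k^2$ in place of $k$. See Appendix~\ref{app:dp-lower}.
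\end{proof}

This theorem assumes nothing about the privacy of the servers' conversation. It therefore holds whatever cryptography the servers use between themselves.

\section{Comparison of ZK and DP Validation}\label{sec:compare}

\begin{Cor}[Separation]\label{cor:sep}
Let $n$ be sufficiently large, $\kappa\ge\log_2n$ and $0<\epsilon\le1$. Here ZK means $\eta$-ZK with $\eta\le1/\sqrt n$.
\begin{enumerate}[leftmargin=*]
\item For bits and $c\kappa/\epsilon\le\Gamma\le\sqrt n/160$, every $(\Gamma,2^{-\kappa})$-robust ZK protocol costs $\Omega(\Gamma)$ times as much as Algorithm~\ref{alg:dp}. For constant $\epsilon$, $\kappa=\lceil\log_2^2n\rceil$ and $\Gamma=\sqrt n/160$, the two costs are $\Omega(\sqrt n\log^2n)$ and $O(\log^2n)$.
\item For inputs in $\{0,\dots,N\}$ with $N\ge B=\lceil\frac2\epsilon\ln\frac2\delta\rceil$, every $(N+4B,2^{-\kappa})$-robust ZK protocol costs $\Omega(\kappa n)$. An $(\epsilon,\delta)$-DP protocol achieves this slack with perfect soundness at cost $O(\log(nN))$.
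\end{enumerate}
\end{Cor}

\begin{proof}
Part~1 combines Theorems~\ref{thm:zk-lower} and~\ref{thm:dp-upper}. For part~2, restrict the inputs to $\{0,N\}$ and divide the output by $N$. This gives a protocol for bits with slack at most $5$, to which Theorem~\ref{thm:zk-lower} applies. The upper bound is Proposition~\ref{prop:leaky}.
\end{proof}

In part~1 the shares are hiding, so the saving comes entirely from leakage in the validation transcript. In part~2, when $N\gg B$, a malicious client has only $1+o(1)$ times the influence of an honest one. If also $\kappa\gg\log N$, then part~2 separates \emph{total} communication, including client uploads: it is $O(n\log N)$ under DP and $\Omega(\kappa n)$ under ZK.

Some slack is necessary for sublinear cost. For bits and constant $\epsilon$ and $\Gamma$, Theorem~\ref{thm:dp-lower} shows that DP protocols with $\delta\le1/n$ cost $\Omega(n)$. For constant $\epsilon$ and $\delta=n^{-2}$, it gives $\Omega(\sqrt n/\log^2n)$ whenever $\Gamma\le(\ln n)/(12\epsilon)$. Together with Proposition~\ref{prop:leaky}, this shows that the least slack allowing polylogarithmic cost is then $\Theta(\log n)$.

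\section{Limitations and Discussion}

We answer the question of Sun and He for the communication of client validation in the model of Section~\ref{sec:def}. Their own instantiation uses computationally binding commitments and also protects the verifier against malicious servers. Our protocols do not provide the latter guarantee, and our lower bounds do not cover client messages that depend on a cryptographic setup. Whether leakage helps in that setting remains open.

The restriction to one client message is necessary. If clients may speak after seeing $r$ in Example~\ref{exm:prio}, each can send $d$ to both servers. All remaining checks are then linear and can be combined into $O(\kappa)$ bits. Whisper~\cite{whisper} obtains this effect with a random oracle.

Our results are asymptotic, and the constants in Algorithms~\ref{alg:zk} and~\ref{alg:dp} are far too large for practice. Both algorithms reject the entire batch upon detecting a cheater. We do not count public coins. Because privacy holds for every value of the coins, Newman's argument~\cite{newman} replaces them, non-uniformly, by an $O(\kappa)$-bit seed. Finally, a factor $\kappa$ separates Theorems~\ref{thm:dp-upper} and~\ref{thm:dp-lower}, and we have not determined the ZK cost for $\Gamma\gg\sqrt n$.

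\section{Conclusions}

For one-message clients and two semi-honest servers that may each collude with clients, information-theoretic ZK validation costs $\Theta(\kappa n/\Gamma)$ over the parameter range studied here. Given enough slack, differential privacy reduces this by a further factor of $\Gamma$, even on perfectly hiding shares. In this setting, requiring zero knowledge from a system that promises only DP has a provable cost, and the gap can be exponential.

\begin{thebibliography}{99}
\bibitem{ams} N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. Syst. Sci.} 58(1), 1999.
\bibitem{bjks} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.} 68(4), 2004.
\bibitem{BC23} A. Biswas and G. Cormode. Interactive proofs for differentially private counting. \emph{CCS}, 2023.
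\bibitem{bg} N. Bitansky and N. Geier. Amplification of non-interactive zero knowledge, revisited. \emph{CRYPTO}, 2024.
\bibitem{bbcgi} D. Boneh, E. Boyle, H. Corrigan-Gibbs, N. Gilboa, and Y. Ishai. Zero-knowledge proofs on secret-shared data via fully linear PCPs. \emph{CRYPTO}, 2019.
\bibitem{cswy} A. Chakrabarti, Y. Shi, A. Wirth, and A. Yao. Informational complexity and the direct sum problem for simultaneous message complexity. \emph{FOCS}, 2001.
\bibitem{ccms} T.-H. H. Chan, K.-M. Chung, B. Maggs, and E. Shi. Foundations of differentially oblivious algorithms. \emph{SODA}, 2019.
\bibitem{prio} H. Corrigan-Gibbs and D. Boneh. Prio: Private, robust, and scalable computation of aggregate statistics. \emph{NSDI}, 2017.
\bibitem{DR14} C. Dwork and A. Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.} 9(3--4), 2014.
\bibitem{gjs} V. Goyal, A. Jain, and A. Sahai. Simultaneous amplification: The case of non-interactive zero-knowledge. \emph{CRYPTO}, 2019.
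\bibitem{kr} S. Kopparty and B. Rossman. The homomorphism domination exponent. \emph{European J. Combin.} 32(7), 2011.
\bibitem{newman} I. Newman. Private vs. common random bits in communication complexity. \emph{Inf. Process. Lett.} 39(2), 1991.
\bibitem{whisper} M. Rathee, Y. Zhang, H. Corrigan-Gibbs, and R. A. Popa. Private analytics via streaming, sketching, and silently verifiable proofs. \emph{IEEE S\&P}, 2024.
\bibitem{pine} G. N. Rothblum, E. Omri, J. Chen, and K. Talwar. PINE: Efficient verification of a Euclidean norm bound of a secret-shared vector. \emph{USENIX Security}, 2024.
\bibitem{sakssun} M. Saks and X. Sun. Space lower bounds for distance approximation in the data stream model. \emph{STOC}, 2002.
\bibitem{vddp} H. Sun and X. He. VDDP: Verifiable distributed differential privacy under the client-server-verifier setup. arXiv:2504.21752.
\bibitem{talwar} K. Talwar. Differential secrecy for distributed data and applications to robust differentially secure vector summation. \emph{FORC}, 2022.
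\end{thebibliography}

\appendix

\section{Proofs of the Lower Bounds}\label{app:lower}

We first isolate one client. We then prove the lemma that exploits zero knowledge, and derive the two lower bounds.

\subsection{Reduction to One Client}

We assign every other client to one of the servers. The integers $u$ and $w$ below record the sums of the bits assigned to each server. They let us detect a shift of $\Gamma$ even though the honest sum fluctuates by $\sqrt n$.

\begin{Lem}\label{lem:embed}
Consider a summation protocol for bits with cost $C$, and put
\[
J=\frac{2\ln2}{n}\big(C+2\log_2(n+1)\big).
\]
There are an index $j$ and, for every pair of messages $(a,b)$, a distribution $T_{a,b}$ on triples $(t,u,w)$ with $u,w\in\Z$, such that the following hold with $\mu_x=\Enc_j(x)$.
\begin{enumerate}[leftmargin=*]
\item $T_{a,b}(t,u,w)=\alpha(a,t,u)\,\beta(b,t,w)$ for nonnegative functions $\alpha,\beta$.
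\item The value $t$ determines an output $y(t)$. The pair $(y(t),u+w)$ is distributed as the output and the sum of the other clients' inputs when $\cli_j$ sends $(a,b)$ and the others are honest with uniform bits.
\item If $x$ is a uniform bit, $(a,b)\sim\mu_x$ and $(t,u,w)\sim T_{a,b}$, then
\[
I(x,a;\,t,u+x,w\mid b)\le J,\qquad I(x,b;\,t,u,w+x\mid a)\le J.
\]
\item If the protocol is $\eta$-ZK, then in the same experiment the laws of $(b,t,u+x,w)$ given $x=0$ and given $x=1$ are $(\eta+\sqrt{2/n})$-close. The same holds for $(a,t,u,w+x)$.
\end{enumerate}
\end{Lem}

\begin{proof}
Run the protocol on independent uniform bits, and let $X_i=(x_i,a_i,b_i)$. Give each client an independent uniform \emph{owner} $o_i\in\{0,1\}$. Put $O_i=(0,b_i)$ if $o_i=0$, and $O_i=(1,a_i)$ if $o_i=1$. Let $\phi$ be the public coins. Let $Z$ consist of the transcript and the two sums $\sum_{o_i=0}x_i$ and $\sum_{o_i=1}x_i$. The $X_i$ are independent given $O=(O_i)_i$ and $\phi$, so
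\[
\sum_iI(X_i;Z\mid O,\phi)\le H(Z\mid O,\phi)\le nJ/2.
\]
Choose $j$ whose term is at most $J/2$. Conditioned on either value of $o_j$, this term is at most $J$.

Now define a two-party protocol on inputs $(a,b)$. Sample $\phi$ and $O_{-j}=(O_i)_{i\ne j}$ publicly. For each $i\ne j$, server $\ser_{o_i}$ privately samples $X_i$ given $O_i$, while the other server reads its share from $O_i$. The servers run the summation protocol with $(a,b)$ as the messages of $\cli_j$. Finally, $\ser_0$ and $\ser_1$ announce the sums $u$ and $w$ of the bits they sampled. Let $t$ consist of $\phi$, $O_{-j}$ and the transcript of the summation protocol, and let $T_{a,b}$ be the law of $(t,u,w)$.

Part~1 is the usual factorization of a two-party transcript, obtained by grouping the conditional probabilities of the messages by sender. Part~2 holds by construction. Given $o_j=0$, the two sums in $Z$ are $(u+x_j,w)$. Given $o_j=1$, they are $(u,w+x_j)$. Since $(\phi,O_{-j})$ is independent of $(X_j,o_j)$, part~3 follows from the choice of $j$.

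For part~4, fix the owners of the clients other than $j$, and the bits of those with owner $1$. Consider the coalition of these owner-$1$ clients, $\ser_1$ and the verifier. Its view determines $(b,t,w)$. The inputs outside it sum to $u+x$, where $u\sim\mathrm{Bin}(m,\frac12)$ and $m$ is the number of other clients with owner $0$.

The distance between the laws of $u$ and $u+1$ is the largest binomial probability, which is at most $1/\sqrt{m+1}$. Conditioned on a common value of $u+x$, the views for $x=0$ and $x=1$ are mixtures of pairwise $\eta$-close distributions, and so are $\eta$-close. Finally, $m\sim\mathrm{Bin}(n-1,\frac12)$ gives $\E\frac1{m+1}\le\frac2n$, and Jensen's inequality gives the claim. The other statement is symmetric.
\end{proof}

\subsection{The Conditioned Walk}

We write $\mu_x(a)$, $\mu_x(b\mid a)$, and so on, for marginal and conditional probabilities.

\begin{Lem}\label{lem:walk}
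Let $\mu_0,\mu_1$ be finitely supported distributions on pairs $(a,b)$. Let $T_{a,b}(t,u,w)=\alpha(a,t,u)\beta(b,t,w)$ be a distribution for every pair. For tuples $e=(a,b,t,u,w)$, write $T(e)=T_{a,b}(t,u,w)$ and define
\begin{gather*}
P_x(e)=\mu_x(a,b)\,T(e),\\
A_x(e)=(a,t,u,w+x),\qquad B_x(e)=(b,t,u+x,w).
\end{gather*}
Let $p^A_x$ and $p^B_x$ be the laws of $A_x$ and $B_x$ under $P_x$. Suppose that $p^A_0,p^A_1$ are $\zeta$-close, that $p^B_0,p^B_1$ are $\zeta$-close, and that under $P_0$,
\[
I(a;\,t,u,w\mid b)\le I_0,\qquad I(b;\,t,u,w\mid a)\le I_0.
\]
Then for every integer $k\ge1$ and every set $G$, some pair $(a,b)$ satisfies
\begin{multline*}
T_{a,b}\big[(t,u+w+k)\in G\big]\\
\ge e^{-8(kI_0+1)}\Big(P_1\big[(t,u+w+1)\in G\big]-\tfrac14-3k\zeta\Big).
\end{multline*}
\end{Lem}

\begin{proof}
\emph{The chain.} We sample tuples $e_1,f_1,e_2,\dots,f_{k-1},e_k$. Start with $e_1\sim P_1$, and for $1\le i<k$ proceed as follows.
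\begin{itemize}[leftmargin=*]
\item Given $A_1(e_i)$, draw a label with law $p^A_0$ from a maximal coupling of $p^A_1$ and $p^A_0$. Draw $f_i$ from $P_0$ conditioned on $A_0(f_i)$ being this label.
\item Given $B_0(f_i)$, draw a label with law $p^B_1$ from a maximal coupling of $p^B_0$ and $p^B_1$. Draw $e_{i+1}$ from $P_1$ conditioned on $B_1(e_{i+1})$ being this label.
\item Toss a coin that succeeds with probability $\min\{1,\mu_0(b)/\mu_1(b)\}$, where $b$ is the second coordinate of $e_{i+1}$.
\end{itemize}
Every $e_i$ has law exactly $P_1$, and every $f_i$ has law exactly $P_0$.

Call the chain \emph{matched} if all couplings return equal labels and all coins succeed. Each coupling fails with probability at most $\zeta$. Each coin fails with probability equal to the distance between the $b$-marginals of $\mu_0$ and $\mu_1$, which is also at most $\zeta$. Hence the chain is matched with probability at least $1-3k\zeta$. A matched chain has the form
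\begin{gather*}
e_i=(a_i,b_{i-1},t,u_i,w_{i-1}),\qquad f_i=(a_i,b_i,t,u_i,w_i),\\
u_{i+1}=u_i-1,\qquad w_i=w_{i-1}+1.
\end{gather*}
It is determined by the path $\omega=(b_0,a_1,b_1,\dots,b_{k-1},a_k)$ and the triple $(t,u_k,w_0)$. Moreover,
\begin{equation}\label{eq:shift}
u_k+w_0+k=u_1+w_0+1.
\end{equation}

\emph{The information along the chain.} For $f=(a,b,t,u,w)$ in the support of $P_0$, define
\begin{align*}
\rho(f)&=\frac{P_0(b\mid a,t,u,w)}{\mu_0(b\mid a)}=\frac{\mu_0(a)\,T(f)}{p^A_0(A_0(f))},\\
\rho'(f)&=\frac{P_0(a\mid b,t,u,w)}{\mu_0(a\mid b)}=\frac{\mu_0(b)\,T(f)}{p^B_0(B_0(f))}.
\end{align*}
Let $S=\sum_{i<k}\ln\rho(f_i)$ and $S'=\sum_{i<k}\ln\rho'(f_i)$. By the hypothesis on mutual information, $\E S\le kI_0$ and $\E S'\le kI_0$.

Given $A_0(f_i)$ and all earlier tuples, the second coordinate of $f_i$ has law $P_0(b\mid a,t,u,w)$. The conditional expectation of $1/\rho(f_i)$ is therefore at most $1$, and so $\E e^{-S}\le1$. The later tuples depend on $f_i$ only through $B_0(f_i)$. Thus, given $B_0(f_i)$ and all later tuples, the first coordinate of $f_i$ has law $P_0(a\mid b,t,u,w)$. The same argument in reverse order gives $\E e^{-S'}\le1$.

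Since $\max\{z,0\}\le z+e^{-z}$ for all real $z$, the positive parts of $S$ and $S'$ each have expectation at most $kI_0+1$. With $K=8(kI_0+1)$, Markov's inequality yields
\begin{equation}\label{eq:markov}
\Pr[S+S'>K]\le1/4.
\end{equation}

\emph{The change of measure.} Fix a sequence of tuples of the matched form, with positive probability. Write $A_i=A_0(f_i)$ and $B_i=B_0(f_i)$. In round $i$, the first coupling keeps its label with probability at most $1$. The second keeps its label with probability at most $p^B_1(B_i)/p^B_0(B_i)$. The coin succeeds with probability at most $\mu_0(b_i)/\mu_1(b_i)$. So the probability that the chain is matched and equals this sequence is at most
\begin{equation}\label{eq:density}
\prod_{i=1}^kP_1(e_i)\ \prod_{i=1}^{k-1}\frac{P_0(f_i)}{p^A_0(A_i)\,p^B_0(B_i)}\cdot\frac{\mu_0(b_i)}{\mu_1(b_i)}.
\end{equation}
By the definitions of $\rho$ and $\rho'$, the $i$th factor of the second product is
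\[
\frac{\mu_0(b_i\mid a_i)}{\mu_1(b_i)}\cdot\frac{\rho(f_i)\,\rho'(f_i)}{T(f_i)}.
\]
The factorization of $T$ makes the transcript probabilities telescope:
\[
\frac{\prod_{i=1}^kT(e_i)}{\prod_{i=1}^{k-1}T(f_i)}=\alpha(a_k,t,u_k)\,\beta(b_0,t,w_0)=T_{a_k,b_0}(t,u_k,w_0).
\]
Therefore \eqref{eq:density} equals $e^{S+S'}\,Q(\omega)\,T_{a_k,b_0}(t,u_k,w_0)$, where
\[
Q(\omega)=\mu_1(a_1,b_0)\prod_{i=1}^{k-1}\mu_0(b_i\mid a_i)\,\mu_1(a_{i+1}\mid b_i).
\]
Taking undefined conditional probabilities to be zero, we have $\sum_\omega Q(\omega)\le1$.

Let $F$ be the event that the chain is matched, $S+S'\le K$, and $(t,u_1+w_0+1)\in G$. By \eqref{eq:markov},
\[
\Pr[F]\ge P_1[(t,u+w+1)\in G]-\tfrac14-3k\zeta.
\]
On the other hand, summing \eqref{eq:density} over $F$ and using \eqref{eq:shift} gives
\[
\Pr[F]\le e^K\sum_\omega Q(\omega)\,T_{a_k,b_0}\big[(t,u+w+k)\in G\big].
\]
The pair $(a_k,b_0)$ that maximizes the last probability proves the lemma.
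\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zk-lower}]
Apply Lemma~\ref{lem:embed}. Let $k=\lfloor2\Gamma\rfloor+1$, so that $2\Gamma<k\le3\Gamma$, and let
\[
G=\{(t,z):\ y(t)\ne\bot,\ |y(t)-z|\le\Gamma\}.
\]
Completeness gives $P_1[(t,u+w+1)\in G]\ge2/3$. If $(t,u+w+k)\in G$, then $y(t)-(u+w)\ge k-\Gamma>\Gamma$. Soundness therefore gives
\begin{equation}\label{eq:sound}
T_{a,b}[(t,u+w+k)\in G]\le2^{-\kappa}\quad\text{for every pair }(a,b).
\end{equation}

By the chain rule, $I(a;\,t,u+x,w\mid b,x)\le J$, and symmetrically for $b$. Since $x=0$ with probability $1/2$, Lemma~\ref{lem:walk} applies with $I_0=2J$ and $\zeta=\eta+\sqrt{2/n}$. Here $3k\zeta\le9/120+9\sqrt2/160<1/6$. Combining the lemma with \eqref{eq:sound},
\[
2^{-\kappa}\ge\tfrac14\,e^{-8-48\Gamma J}.
\]
As $8+\ln4<14\ln2$, we obtain $48\Gamma J\ge(\kappa-14)\ln2$. Substituting the value of $J$ gives the bound. Perfect soundness would make the bound hold for every $\kappa$, which is impossible for finite $C$.
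\end{proof}

\subsection{Protocols with Private Shares}\label{app:dp-lower}

\begin{proof}[Proof of Theorem~\ref{thm:dp-lower}]
Apply Lemma~\ref{lem:embed}, and take $k$ and $G$ as in the preceding proof. Let $T_{a,b}^{i,l}$ be the law of $(t,u+i,w+l)$ under $T_{a,b}$, and let $\psi_{a,b}^{i,l}$ be its pointwise square root. Adding a common vector to the superscripts of two such roots preserves their distance. By part~3 of Lemma~\ref{lem:embed} and \eqref{eq:hellinger}, there are vectors $g_b$ and $g'_a$ such that, for each $x\in\{0,1\}$,
\begin{equation}\label{eq:half}
\E_{\mu_x}\|\psi_{a,b}^{x,0}-g_b\|^2\le2J,\qquad\E_{\mu_x}\|\psi_{a,b}^{0,x}-g'_a\|^2\le2J.
\end{equation}

Draw $(a_1,b_0)\sim\mu_1$. For $1\le i<k$, draw $b_i\sim\mu_0(\cdot\mid a_i)$ and then $a_{i+1}\sim\mu_1(\cdot\mid b_i)$. Before each step from an encoding of $x$ to an encoding of $1-x$, let the walk survive with probability $\min\{1,e^\epsilon\mu_{1-x}(v)/\mu_x(v)\}$, where $v$ is the retained share.

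By induction, the surviving mass of the pair reached after $r$ steps is pointwise at most $e^{r\epsilon}\mu_x$, where $x$ is the bit it encodes. The next step then loses mass at most $e^{r\epsilon}\delta$. Put $\Theta=e^{2k\epsilon}\le e^{6\epsilon\Gamma}$. The total loss is at most $2k\Theta\delta\le1/6$.

Write $\Psi(i,l)=\psi_{a_i,b_l}^{i,-l}$. Shifting superscripts by $(-i,i)$ gives
\begin{align*}
\|\Psi(i,i-1)-\Psi(i,i)\|&=\|\psi_{a_i,b_{i-1}}^{0,1}-\psi_{a_i,b_i}^{0,0}\|,\\
\|\Psi(i,i)-\Psi(i+1,i)\|&=\|\psi_{a_i,b_i}^{0,0}-\psi_{a_{i+1},b_i}^{1,0}\|.
\end{align*}
We bound the first distance through $g'_{a_i}$ and the second through $g_{b_i}$. Let $\E'$ denote expectation with non-surviving walks counted as zero. By \eqref{eq:half}, each of the fewer than $4k$ resulting terms has $\E'$ at most $\sqrt{2\Theta J}$. Hence
\[
\E'\|\Psi(1,0)-\Psi(k,k-1)\|\le4k\sqrt{2\Theta J}.
\]

Next we use the Pythagorean lemma of~\cite{bjks}. The factorization of $T$ and the inequality $\beta+\beta'\ge2\sqrt{\beta\beta'}$ give
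\begin{multline*}
\langle\Psi(1,0),\Psi(k,0)\rangle+\langle\Psi(1,k-1),\Psi(k,k-1)\rangle\\
\ge2\langle\Psi(1,0),\Psi(k,k-1)\rangle.
\end{multline*}
All these are unit vectors, so
\[
\|\Psi(1,0)-\Psi(k,0)\|\le\sqrt2\,\|\Psi(1,0)-\Psi(k,k-1)\|.
\]
By \eqref{eq:hellinger}, it follows that $\E'\,\mathrm{TV}(T_{a_1,b_0}^{1,0},T_{a_k,b_0}^{k,0})\le8k\sqrt{\Theta J}$.

Consider the event that a triple $(t,u',w')$ has $(t,u'+w')\in G$. By completeness, its probability under $T_{a_1,b_0}^{1,0}$ has $\E'$ at least $2/3-1/6$. By soundness, its probability under $T_{a_k,b_0}^{k,0}$ is at most $1/3$.Thus $8k\sqrt{\Theta J}\ge1/6$, so $J\ge e^{-6\epsilon\Gamma}/(20736\,\Gamma^2)$. Substituting the value of $J$ proves the displayed bound.

Finally, each value of the public coins allows at most $2^C$ outputs. Averaging completeness over the $n+1$ possible sums gives $2^C(2\Gamma+1)\ge\frac23(n+1)$. For $\Gamma\le\sqrt n$, this yields $C=\Omega(\log n)$, which absorbs the additive term.
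\end{proof}

\section{Additional Details of the Protocols}\label{app:upper}

We prove one lemma about the threshold test and two about the sketches, and then analyze the algorithms. Recall that $|\cdot|$ satisfies the triangle inequality on $\Z_q$.

\begin{Lem}\label{lem:test}
Let $1\le W\le q$. Suppose the $R$ values $Y$ tested for a bucket are independent, and that their shares are independent of the coins of the threshold tests.
\begin{enumerate}[leftmargin=*]
\item If each has $\E|Y|\le W/8000$, the bucket fails with probability at most $2^{-\kappa-1}/n$.
\item If each has $\Pr[|Y|\ge W]\ge1/960$, the bucket passes with probability at most $2^{-\kappa-1}/n$.
\end{enumerate}
\end{Lem}

\begin{proof}
Given all shares, the flags are independent. Since $\theta$ is uniform, the probability of each flag depends only on its $Y$. The two tested points are at distance $|Y|$. They lie in different arcs with probability at most $|Y|\lceil q/W\rceil/q\le2|Y|/W$, and they always do if $|Y|\ge W$. Different arcs receive different bits with probability $1/2$.

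The flag probability is thus below $p_0/4$ in case~1 and at least $p_0$ in case~2. In either case, Hoeffding's inequality bounds the error by $\exp(-Rp_0^2/8)\le2^{-\kappa-1}/n$.
\end{proof}

\begin{Lem}\label{lem:anti}
Let $W\ge1$ and $q\ge42W$. Suppose that $d_1,\dots,d_K\in\Z_q$ satisfy $\sum_i|d_i|^2\ge6W^2$, or that some $|d_i|\ge2W$. For independent uniform $\xi_i\in\{-1,0,1\}$ and every $z\in\Z_q$,
\[
\Pr\Big[\big|z+\textstyle\sum_i\xi_id_i\big|\ge W\Big]\ge1/16.
\]
\end{Lem}

\begin{proof}
If some $|d_i|\ge2W$, fix the other coefficients. The choices $\xi_i=0$ and $\xi_i=1$ cannot both give an absolute value below $W$, so the probability is at least $1/3$.

Otherwise, choose a subset of the indices whose squares sum to a value in $[6W^2,10W^2]$. Fix the coefficients outside it and absorb their terms into $z$. Let $X=\sum_i\xi_i\,\mathrm{lift}(d_i)\in\Z$, summed over the subset. Then
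\[
4W^2\le\E X^2\le\tfrac{20}3W^2,\qquad\E X^4\le3(\E X^2)^2.
\]
The Paley--Zygmund inequality gives $\Pr[|X|\ge W]\ge3/16$, and Chebyshev's inequality gives $\Pr[|X|>q/4]\le1/16$. So $W\le|X|\le q/4$ with probability at least $1/8$. In that event, $z+X$ and $z-X$ are at distance at least $2W$ in $\Z_q$, and one of them has absolute value at least $W$. The symmetry of $X$ completes the proof.
\end{proof}

For an array $v$, define the \emph{defect} of a triple as its upper entry minus its two lower entries. For a test vector $r$, the inner product $\langle r,v\rangle$ is the sum of the defects of the chosen triples, weighted by their coefficients $\xi$.

\begin{Lem}\label{lem:defect}
If $|\sigma(v)|>\Gamma$, then with probability at least $1/60$, the defects $d$ of the chosen triples satisfy $\sum|d|\ge\Gamma/32$.
\end{Lem}

\begin{proof}
For $\ell\le L-2$, let $\lambda_\ell$ be the mean absolute defect of a uniform triple on levels $\ell$ and $\ell+1$. Put $\Lambda=D\sum_\ell\lambda_\ell$. For each level, choose $c_\ell\in\Z_q$ minimizing the mean deviation
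\[
\tau_\ell=\frac1D\sum_{i\in[D]}|v_{\ell,i}-c_\ell|.
\]
This minimum is at most the mean distance between the entries at two distinct uniform positions of the level.

Take two such positions in level $\ell$, or two in level $\ell+1$. Complete them to two triples using the same two further random positions. Each triple is uniform, and the distance between the two entries equals the distance between the two defects. Hence $\tau_\ell,\tau_{\ell+1}\le2\lambda_\ell$. Averaging the triangle inequality over a uniform triple then gives
\begin{equation}\label{eq:centres}
|c_{\ell+1}-2c_\ell|\le\lambda_\ell+\tau_{\ell+1}+2\tau_\ell\le7\lambda_\ell.
\end{equation}

We claim that $\Lambda\ge\Gamma/4$. If some $\lambda_\ell\ge1/7$, then $\Lambda\ge D/7\ge\Gamma/4$. Otherwise, the integer on the left of \eqref{eq:centres} is zero for every $\ell$. Then $c_\ell=2^\ell c_0$, and $\sum_\ell c_\ell=qc_0=0$ in $\Z_q$. Consequently,
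\[
\Gamma<|\sigma(v)|\le D\sum_{\ell\in[L]}\tau_\ell\le4\Lambda,
\]
which proves the claim.

Let $Z=\sum|d|$. Each $\ell$ is used with probability $1/2$ and then contributes $D/2$ uniform triples, so $\E Z=\Lambda/4$. Since the triples are disjoint, we always have
\[
Z\le\sum_{\ell\le L-2}\Big(D\tau_{\ell+1}+D\tau_\ell+\tfrac D2|c_{\ell+1}-2c_\ell|\Big)\le\tfrac{15}2\Lambda.
\]
It follows that $\Pr[Z\ge\Lambda/8]\ge\frac18\cdot\frac2{15}=\frac1{60}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zk-upper}]
If the bucket size $m$ of Algorithm~\ref{alg:zk} is zero, then $\Gamma$ is bounded by an absolute constant and Example~\ref{exm:prio} suffices. Otherwise $m=\Theta(\Gamma)$, and we use Algorithm~\ref{alg:zk}.

\emph{Cost.} We have $R=O(\kappa)$ and $L=O(\log n)$. The servers send $2R\lceil n/m\rceil+2L=O(\kappa n/\Gamma)$ bits. A client sends $2RLD$ elements of $L$ bits each. All steps take expected polynomial time.

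\emph{Zero knowledge.} Fix the public coins. In each triple, the upper position and the pair of lower positions have equal mass under $\pi$ and carry opposite values. So the value of $r_j^i$ at a position drawn from $\pi$ is symmetric about zero. For honest clients, the inner products $\langle r_j^i,v_j^i\rangle$ are therefore independent over $(j,i)$, and their laws do not depend on the inputs.

Each of $a_j$ and $b_j$ alone is uniform in $V$ and independent of $(v_j^i)_i$. The other server's messages can be computed from the coalition's own data, the honest clients' inner products, and the sum of the honest inputs. The law of the view thus depends on the honest inputs only through their sum.

\emph{Completeness.} In an honest bucket, $Y$ is a sum of at most $m$ independent mean-zero terms in $\{-1,0,1\}$. Hence $\E|Y|\le\sqrt m\le W/8000$. The repetitions are independent. By Lemma~\ref{lem:test}, all buckets pass except with probability $2^{-\kappa-1}$, and then the output is the exact sum.

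\emph{Soundness.} Fix all client messages, and define $(v_j^i)_i=a_j+b_j\in V$. Suppose that some client's common total exceeds $\Gamma$ in absolute value. In each repetition, Lemma~\ref{lem:defect} shows that with probability at least $1/60$, its defects satisfy
\[
\sum|d|^2\ge\sum|d|\ge\Gamma/32\ge6W^2.
\]
Condition on its triples and on the other clients' test vectors, and apply Lemma~\ref{lem:anti}. This gives $\Pr[|Y|\ge W]\ge1/960$, independently across repetitions. By Lemma~\ref{lem:test}, the verifier accepts with probability at most $2^{-\kappa-1}$.

If instead every total has absolute value at most $\Gamma$, the sum does not wrap around modulo $q$. Each malicious client then contributes at most $(1+\Gamma)/2\le\Gamma$ in absolute value to the output.

\emph{Differential privacy.} For $c$ large enough, $\Gamma\ge c\kappa/\epsilon$ implies $m\ge1$. Let each server add $2\nu$, with a fresh $\nu\sim\Lap(1/\epsilon)$, in Line~\ref{line:open}. The simulation above now needs only the honest sum plus the other server's noise. The protocol is therefore both $0$-ZK and $\epsilon$-DP. Except with probability $4e^{-\epsilon\Gamma/8}\le2^{-\kappa-1}$, the noise changes the output by at most $\Gamma/4$ and causes no wraparound. Since $(1+\Gamma)/2+\Gamma/4\le\Gamma$, robustness is preserved.
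\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp-upper}]
Since $R=O(\kappa)$, a large enough $c$ ensures that $m=\Theta(\Gamma^2)$ is positive, that $4R/\epsilon\le W/16000$, and that $4e^{-\epsilon\Gamma/8}\le2^{-\kappa-1}$. Each share is uniform in $\Z_q$. The cost is $2R\lceil n/m\rceil+2L=O(\kappa n/\Gamma^2)$.

\emph{Privacy.} Fix the public coins, a coalition, a client $j$ outside it, and all other inputs. The coalition's shares from this client are uniform. Its view is therefore a post-processing of the $R$ sums $\sum_i\xi_ix_i$ for the bucket of $j$ and of the total $\sum_ix_i$, each perturbed by the other server's noise. Each of these sums changes by at most $1$ with $x_j$. By composition, the privacy parameter is $R\cdot\frac{\epsilon}{2R}+\frac\epsilon2=\epsilon$.

\emph{Completeness.} In an honest bucket, $\E|Y|\le\sqrt m+4R/\epsilon\le W/8000$. By Lemma~\ref{lem:test}, all buckets pass except with probability $2^{-\kappa-1}$. The final noise exceeds $\Gamma/2$ in absolute value with probability at most $4e^{-\epsilon\Gamma/8}\le2^{-\kappa-1}$.

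\emph{Soundness.} Fix all client messages. If some client has $|a_j+b_j|>\Gamma/2\ge2W$, then Lemma~\ref{lem:anti} gives $\Pr[|Y|\ge W]\ge1/16$ in every repetition for its bucket. By Lemma~\ref{lem:test}, the verifier accepts with probability at most $2^{-\kappa-1}$. Otherwise, except with probability $2^{-\kappa-1}$, there is no wraparound and the output differs from the honest sum by at most $|M|\Gamma/2+\Gamma/2\le|M|\Gamma$.
\end{proof}

\end{document}
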